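# ON EXACT CRITERIA FOR GEOMETRIC ERGODICITY OF GIBBS SAMPLERS: INTERVAL SECTIONS AND JOHN DOMAINS

Claude

*Autonomous unpublished manuscript*

We give necessary and sufficient conditions for geometric ergodicity of Gibbs samplers in two settings. First, if every vertical line meets a planar region in an interval, then the sampler for the uniform distribution is geometrically ergodic exactly when horizontal strips have conductance bounded below. The same test applies to every irreducible two-block sampler having a scalar block with log-concave conditional densities. For regions between two nondecreasing curves, we also find the spectral gap up to universal constants. Second, we consider the version of the sampler that moves within chords, on a bounded region in $\mathbf R^d$ with a separation property (for example, any simply connected planar region). It is geometrically ergodic in two coordinate frames with no common axis if and only if the region is a John domain, and it is then geometrically ergodic in every frame.

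**1. Introduction.** This paper asks exactly which regions $R$ make the Gibbs sampler for the uniform distribution on $R$ geometrically ergodic. Suppose first that $R$ is planar and that its vertical sections $I_x$ are intervals, with no regularity assumed in $x$. We shall show that geometric ergodicity holds if and only if, for some $c>0$ and every interval $J$,

$$\int\min\{|I_x\cap J|,\,|I_x\setminus J|\}\,dx\ \ge\ c\,\min\Big\{\int|I_x\cap J|\,dx,\ \int|I_x\setminus J|\,dx\Big\}.\tag{1}$$

We shall also identify the boundary regularity needed for geometric ergodicity in every system of linear coordinates. For the sampler that does not jump across the complement of $R$, and under a separation hypothesis, it is precisely the John condition.

The question comes from Roberts and Rosenthal (1998). They proved uniform ergodicity for $C^2$ boundaries and geometric ergodicity for certain corners and cones, and they showed that geometric ergodicity fails for a family of tilted power cusps. Bélisle (1998) showed that convergence can be arbitrarily slow, and Andrieu and Power (2026) obtained the optimal weak Poincaré exponent for the cusp example. For convex regions there are polynomial mixing bounds; see Narayanan and Srivastava (2022), Laddha and Vempala (2023) and Kook and Vempala (2026). For general two-block samplers, Tan, Jones and Hobert (2013) give separate sufficient conditions for geometric and for subgeometric convergence, which match on a class of birth-and-death examples. We know of no earlier geometric characterization for the classes treated here.

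Uniform distributions also matter because auxiliary variables reduce other targets to them. By this route (1) extends to two-block samplers in which one block is a scalar with log-concave conditionals and the other is arbitrary. We likewise obtain the order of the spectral gap of the simple slice sampler for every density, in every dimension.

We first fix some terminology. A *region* is a bounded open connected set $R\subseteq\mathbf R^d$ with $d\ge2$. We write $|\cdot|$ for Lebesgue measure and $\pi$ for the target distribution, which is uniform on $R$ unless stated otherwise. The *random-scan Gibbs sampler* picks a coordinate axis at random. It then moves to a uniform point of $L\cap R$, where $L$ is the line through the current point parallel to that axis. The *deterministic scan* takes the axes in turn. The *chord sampler* is the random scan with $L\cap R$ replaced by its component containing the current point. It agrees with the Gibbs sampler when all the sets $L\cap R$ are intervals.

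A chain with kernel $P$ is *geometrically ergodic* if, for some $\rho<1$, the total variation distance between $P^n(z,\cdot)$ and $\pi$ is at most $M(z)\rho^n$, with $M$ finite $\pi$-almost everywhere. It is *uniformly ergodic* if $M$ can be taken constant. The *spectral gap* of a reversible kernel is

$$\inf_f\ \frac{\langle f,(I-P)f\rangle_\pi}{\operatorname{Var}_\pi f}.$$

All our reversible kernels are positive semidefinite. An irreducible kernel of this kind is geometrically ergodic if and only if its gap is positive [Roberts and Rosenthal (1997), Roberts and Tweedie (2001)]. Irreducibility is automatic for the uniform distribution on an open connected set.

Section 2 explains why, for the ordinary Gibbs sampler, the answer cannot be a smoothness condition on the whole boundary. Section 3 proves the criterion (1) and its extensions (Theorems 4 and 7). Section 4 gives the formula for the gap (Theorem 10), and Section 5 gives the characterization of John domains (Theorem 14). We do not characterize geometric ergodicity for completely arbitrary regions, and examples show that our criteria fail in that generality.

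**2. Uniform ergodicity.** The Gibbs sampler can leave an irregular part of $R$ by jumping across the complement. Consequently much of the boundary may be irrelevant to it.

PROPOSITION 1. *Suppose that each boundary point of a region $R$ lies on some axis-parallel line that meets $R$. Then the random-scan Gibbs sampler is uniformly ergodic. In the plane, the hypothesis holds unless $\overline R$ contains a corner of the smallest axis-parallel rectangle enclosing $R$.*

PROOF. Let $C(z,\varepsilon)$ be the open cube with center $z$ and side $2\varepsilon$. By Theorem 4 of Roberts and Rosenthal (1998), it is enough to find $\varepsilon>0$ such that one step reaches $\{z: C(z,\varepsilon)\subseteq R\}$ with probability bounded below.

For each $z\in\overline R$, choose $z'\in R$ on an axis-parallel line through $z$, and choose $\varepsilon_z>0$ with $C(z',2\varepsilon_z)\subseteq R$. From any point of $R\cap C(z,\varepsilon_z)$, the chain enters $C(z',\varepsilon_z)$ with probability at least $2\varepsilon_z/(d\operatorname{diam}R)$. Finitely many of the cubes $C(z,\varepsilon_z)$ cover $\overline R$, which proves the first assertion.

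In the plane, the two projections of $R$ are open intervals. A point of $\overline R$ that is not a corner has at least one coordinate in the corresponding interval, and so lies on an axis-parallel line meeting $R$. □

**3. Geometric ergodicity.** In this section $(X,Y)$ has a density on $\mathbf R^k\times\mathbf R$, and $\nu$ is the law of $Y$. The *two-block sampler* updates $X$ given $Y$ and $Y$ given $X$. When $k=1$ it is the usual Gibbs sampler.

Under the deterministic scan, the successive values of $Y$ form a reversible chain. Its kernel $Q$ is positive semidefinite, with Dirichlet form and gap

$$\mathscr E(f)=\mathbf E\operatorname{Var}(f(Y)\mid X),\qquad \gamma=\inf_f\frac{\mathscr E(f)}{\operatorname{Var}_\nu f}.$$

The $L^2$ convergence rates of the deterministic and random scans are $1-\gamma$ and $(1+\sqrt{1-\gamma})/2$, respectively [Liu, Wong and Kong (1994), Qin and Jones (2022)]. Given irreducibility, each scan is geometrically ergodic if and only if $\gamma>0$.

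For a Borel set $A\subseteq\mathbf R$, put

$$F(A)=\mathbf E\min\{\mathbf P(Y\in A\mid X),\ \mathbf P(Y\notin A\mid X)\}.$$

Then $F(A)=F(A^c)$ and

$$|F(A)-F(A')|\le\nu(A\,\triangle\,A').\tag{2}$$

Define

$$\kappa=\inf_{A\text{ Borel}}\frac{F(A)}{\min\{\nu(A),\nu(A^c)\}},\qquad \sigma=\inf_{J\text{ interval}}\frac{F(J)}{\min\{\nu(J),\nu(J^c)\}},$$

omitting sets of measure $0$ or $1$. The stationary flow of $Q$ from $A$ to $A^c$ is $\mathscr E(\mathbf 1_A)$, which lies between $F(A)/2$ and $F(A)$. Cheeger's inequality [Lawler and Sokal (1988)] therefore gives

$$\kappa^2/8\le\gamma\le2\kappa.\tag{3}$$

Our aim is to replace $\kappa$ by $\sigma$. For the isoperimetric constant of a measure on the line, half-lines suffice [Bobkov and Houdré (1997)]. Here the chain jumps on many scales at once, and a set can have far smaller flow than its components have. We shall group the components into larger intervals. These are continuous versions of the maximal scoring subsequences of Ruzzo and Tompa (1999), and are related to Riesz's rising sun lemma.

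Fix a finite union $A$ of bounded intervals, and disregard finite sets. A finite set $E$ cuts the line into *runs*, lying alternately in $A$ and $A^c$. Let $S$ be either $A$ or $A^c$. Call a compact interval of positive length *$S$-solid* if each of its initial segments, and each of its final segments, has at least half its length in $S$.

Let $K$ be an $S^c$-solid interval. When $S=A$, we also allow $K=\mathbf R$. The *children* of $K$ are its maximal $S$-solid subintervals.

LEMMA 2. *The children of $K$ are disjoint proper subintervals of $K$ with endpoints in $E$. They cover $S\cap K$, and every $S$-solid subinterval of $K$ lies in one of them.*

PROOF. If two $S$-solid intervals meet, their union is $S$-solid. Indeed, an initial segment of the union is an initial segment of one of them, or consists of an initial segment of each placed end to end. The same holds for final segments.

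A solid interval begins and ends with a piece of its own set. Hence a run of $S$ that meets the interior of $K$ lies inside $K$, and its closure is $S$-solid. By adjoining two such runs, we can enlarge any $S$-solid subinterval of $K$ to one with endpoints in $E$. There are finitely many of these, and none equals $K$. All the assertions follow. □

For a bounded interval $I$, write $s_I(A)=\min\{|I\cap A|,|I\setminus A|\}$. The point of the next lemma is that one family of intervals serves for all $I$ simultaneously.

LEMMA 3. *For every bounded interval $I$, the children $J$ of $K$ satisfy*

$$\sum_Js_I(J)\le4\,s_I(A).$$

PROOF. We may take $I$ closed. A child containing $I$ contributes nothing. For any other child, $I\cap J$ is empty or is an initial or final segment of $J$, so $|I\cap J|\le2|I\cap J\cap S|$. The sum is therefore at most $2|I\cap S|$. It remains to bound it by $4|I\setminus S|$, and we may assume $|I\cap S|>0$.

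If $I\not\subseteq K$, then $I\cap K$ is empty or is an initial or final segment of the $S^c$-solid interval $K$. In this case the sum is at most $|I\cap K|\le2|I\setminus S|$.

If $I\subseteq K$, choose a compact interval $H\subseteq I$ maximizing $|H\cap S|-|H\setminus S|$. It is $S$-solid, since otherwise deleting an initial or final segment would increase this quantity. Comparison with $I$ itself gives

$$|H|\ge|I\cap S|-|I\setminus S|=|I|-2|I\setminus S|.$$

Thus the child $J_0$ containing $H$ has $|I\setminus J_0|\le2|I\setminus S|$. Since the children are disjoint,

$$\sum_Js_I(J)\le|I\setminus J_0|+\sum_{J\ne J_0}|I\cap J|\le2|I\setminus J_0|\le4|I\setminus S|.\qquad\square$$

THEOREM 4. *Let $(X,Y)$ be uniform on a Borel set $R\subseteq\mathbf R^k\times\mathbf R$ of finite positive volume, whose sections $I_x=\{y:(x,y)\in R\}$ are intervals. Then*

$$\sigma/8\le\kappa\le\sigma\qquad\text{and}\qquad\sigma^2/512\le\gamma\le2\sigma.$$

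*If the two-block sampler is irreducible (for example, if $R$ is a region), then with either scan it is geometrically ergodic if and only if (1) holds for some $c>0$ and all intervals $J$.*

PROOF. Almost every $I_x$ is bounded, and $F(A)=|R|^{-1}\int s_{I_x}(A)\,dx$. Hence $\sigma$ is the best constant in (1). Clearly $\kappa\le\sigma$, so by (3) it suffices to prove

$$\sigma\min\{\nu(A),\nu(A^c)\}\le8F(A).$$

By (2), we may assume that $A$ is a finite union of bounded intervals. Integrating Lemma 3 shows that the children of any $K$ satisfy

$$\sum_JF(J)\le4F(A).\tag{4}$$

Start with $K=\mathbf R$ and $S=A$. Whenever $K$ has a child of $\nu$-measure greater than $1/2$, replace $K$ by that child and $S$ by $S^c$. By Lemma 2 this procedure stops. At that point $\nu(K)>1/2$, while every child of $K$ has measure at most $1/2$. Moreover $F(K)\le4F(A)$, either because $K=\mathbf R$ or by (4) at the preceding stage. Since $S$ is covered by $K^c$ and the children of $K$,

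$$\sigma\nu(S)\le\sigma\nu(K^c)+\sum_J\sigma\nu(J)\le F(K)+\sum_JF(J)\le8F(A).$$

As $S$ is $A$ or $A^c$, the proof is complete. □

REMARKS.

1. Half-lines are not enough. Attach the spike $(0,L)\times(\frac12,\frac12+L^{-2})$ to the unit square, where $L\ge2$. All half-lines satisfy (1) with $c=1/3$, but $J=(\frac12,\frac12+L^{-2})$ gives $\gamma\le2/L$.

2. The bounds fail if a section may consist of two intervals. Let $A=(0,1)\cup(2,3)$ and $A'=(1,2)\cup(3,4)$, and take the four squares $((0,1)\times A)\cup((1,2)\times A')$. For an interval $J\subseteq(0,4)$, the lengths $|J\cap A|$ and $|J\cap A'|$ are both at most $1$ or both at least $1$. This gives $\sigma=1$, although $\gamma=0$. Enlarging each square by $\varepsilon$ within $(0,2)\times(0,4)$ produces connected regions with $\sigma\ge1/2$ and $\gamma=O(\varepsilon)$.

The criterion also decides the behavior of the one-coordinate-at-a-time sampler on many cones and horns in higher dimensions.

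COROLLARY 5. *Let $R\subseteq\mathbf R^{d-1}\times\mathbf R$ be a region whose sections $I_x$ are intervals. Suppose that the random-scan Gibbs samplers on the nonempty horizontal sections $\{x:(x,y)\in R\}$ have gaps at least $c_0>0$. Then the random-scan Gibbs sampler on $R$ is geometrically ergodic if and only if (1) holds for some $c>0$ and all intervals $J$.*

PROOF. Let $P_i$ be conditional expectation given all coordinates but the $i$th, and let $\Pi$ be conditional expectation given $y$. Working on each horizontal section and integrating, we obtain

$$c_0\|f-\Pi f\|^2\le\frac1{d-1}\sum_{i<d}\|f-P_if\|^2\le\|f-\Pi f\|^2.$$

Adding $\|f-P_df\|^2$ shows that the Dirichlet form is comparable to that of the random-scan two-block sampler. Now apply Theorem 4. □

By Theorem 1.1 of Kook and Vempala (2026), the hypothesis on the horizontal sections holds if they are convex with a bounded ratio of diameter to inradius.

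We next pass to nonuniform targets.

LEMMA 6. *If $q$ is an integrable log-concave function on $\mathbf R$ and $A$ is a Borel set, then*

$$\int_0^\infty s_{\{q>t\}}(A)\,dt\ \le\ \min\Big\{\int_Aq,\int_{A^c}q\Big\}\ \le\ 6\int_0^\infty s_{\{q>t\}}(A)\,dt.$$

PROOF. The first inequality follows from $\int_Aq=\int_0^\infty|A\cap\{q>t\}|\,dt$. For the second, assume $\int q>0$ and normalize so that $\sup q=1$.

For $r>0$, let $\alpha(r)$ and $\beta(r)$ be the measures of the parts of $\{q>e^{-r}\}$ in $A$ and in $A^c$. Let $s=\min\{\alpha,\beta\}$. All three functions are nondecreasing. The sum $\alpha+\beta$ is concave and nonnegative, so $\alpha$ and $\beta$ are continuous and $(\alpha(r)+\beta(r))/r$ is nonincreasing.

By symmetry we may assume $\alpha(1)\le\beta(1)$. Then

$$\int_0^1\alpha e^{-r}dr\le(1-e^{-1})s(1)\le(e-1)\int_1^\infty se^{-r}dr.$$

Let $r_0\in[1,\infty]$ be the first $r\ge1$ at which $\alpha=\beta$. On $[1,r_0)$ we have $\alpha=s$. If $r_0<\infty$, then $\alpha(r)\le2s(r_0)r/r_0$ for $r\ge r_0$, and so

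$$\int_{r_0}^\infty\alpha e^{-r}dr\le4s(r_0)e^{-r_0}\le4\int_{r_0}^\infty se^{-r}dr.$$

Altogether $\int_Aq=\int_0^\infty\alpha e^{-r}dr\le(e+3)\int_0^\infty se^{-r}dr$, as required. □

THEOREM 7. *Let $(X,Y)$ have a density $p$ on $\mathbf R^k\times\mathbf R$ such that $p(x,\cdot)$ is log-concave for every $x$. Then $\sigma/48\le\kappa\le\sigma$. If the two-block sampler is irreducible, then with either scan it is geometrically ergodic if and only if $\sigma>0$.*

PROOF. Consider the uniform distribution on $\{(x,t,y):0<t<p(x,y)\}$, with $(x,t)$ as the first block. Its $y$-sections are intervals and its $y$-marginal is $\nu$. Denote its associated quantities by $\widetilde F$, $\tilde\kappa$ and $\tilde\sigma$. Lemma 6 gives $\widetilde F\le F\le6\widetilde F$. Hence, by Theorem 4,

$$\kappa\ge\tilde\kappa\ge\tilde\sigma/8\ge\sigma/48.$$

The last assertion follows from (3). □

REMARK. Only measurability is required of the dependence on $x$. Also, $\sigma$, $\kappa$ and $\gamma$ are unchanged by an increasing change of the variable $y$. Taking logarithms or logits, we see that the theorem covers gamma, inverse gamma and beta conditionals as well as normal ones. Each may be truncated to an interval depending on $x$.

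**4. The spectral gap.** Theorem 4 places $\gamma$ between multiples of $\sigma^2$ and $\sigma$. We now find its exact order when both boundary curves are nondecreasing. Throughout this section,

$$R=\{(x,y):x\in\mathscr X,\ g(x)<y<h(x)\},\tag{5}$$

where $\mathscr X$ is an open interval and $g<h$ are real-valued nondecreasing functions. We assume that $R$ is open and connected, with area $1$. It need not be bounded.

Let $u(y)$ be the area of $R$ below height $y$, so that $u'(y)$ is the width of $R$ at that height. Abbreviate $F((-\infty,y))$ to

$$F(y)=\int\big(\min\{y-g(x),\,h(x)-y\}\big)_+\,dx.$$

Both $u'$ and $F$ are positive on the projection of $R$ onto the $y$-axis, and all heights below are taken in this projection. With $u(y_0)=1/2$, define

$$B=\sup_y\ \min\{u(y),1-u(y)\}\ \bigg|\int_{y_0}^y\frac{u'(t)}{F(t)^2}\,dt\bigg|.\tag{6}$$

This is the constant of Muckenhoupt (1972) for the diffusion whose energy appears in the next lemma.

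LEMMA 8. *For absolutely continuous nondecreasing $f$,*

$$\mathscr E(f)\le8\int\frac{f'(y)^2F(y)^2}{u'(y)}\,dy.$$

PROOF. Let $m=(g+h)/2$. Then

$$\mathscr E(f)\le\iint_R\big(f(y)-f(m(x))\big)^2\,dx\,dy.$$

A half-turn preserves the form (5). It therefore suffices to bound the part with $y>m(x)$ by $4\int f'^2F^2/u'$. That part equals $\iint f'(s)f'(t)M(s,t)\,ds\,dt$, where $M$ is symmetric and, for $s\le t$,

$$M(s,t)=\int_{H(s,t)}(h(x)-t)\,dx,\qquad H(s,t)=\{x:m(x)<s,\ h(x)>t\}.$$

Put $\ell(t)=|H(t,t)|$. We have $M(t,t)\le F(t)$. The functions $F$ and $M(s,\cdot)$ are absolutely continuous, and almost everywhere

$$F'=u'-2\ell,\qquad-\partial_tM(s,t)=|H(s,t)|\quad(t>s).$$

Since $m$ is nondecreasing, $H(s,t)$ is an initial segment of the interval $H(t,t)$. Since $h$ is nondecreasing, the average of $h-t$ over $H(s,t)$ is at most its average over $H(t,t)$. Therefore

$$\ell(t)M(s,t)\le F(t)\,|H(s,t)|=-F(t)\,\partial_tM(s,t).$$

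Let $\tau(y)=\int_{y_0}^yu'/F$. Integrating this differential inequality and using $\ell=(u'-F')/2$, we find

$$M(s,t)\le F(s)\exp\Big(-\int_s^t\frac\ell F\Big)=\sqrt{F(s)F(t)}\ e^{-(\tau(t)-\tau(s))/2}.$$

Define $\psi(\tau(y))=f'(y)F(y)^{3/2}/u'(y)$, with $\psi=0$ outside the range of $\tau$. By Young's inequality,

$$\iint f'(s)f'(t)M(s,t)\,ds\,dt\le\iint\psi(a)\psi(b)e^{-|a-b|/2}\,da\,db\le4\int\psi^2=4\int\frac{f'^2F^2}{u'}.\qquad\square$$

The opposite estimate uses the flow at every level, in the spirit of the average conductance of Lovász and Kannan (1999).

LEMMA 9. *If $B<\infty$, then $\operatorname{Var}_\nu f\le134\,B\,\mathscr E(f)$ for every bounded nondecreasing $f$.*

PROOF. Use $v=u(y)$ as the coordinate, so that $\nu$ becomes uniform on $(0,1)$, and write $\Phi(v)=F(y)$. By (2), $\Phi$ is $1$-Lipschitz and $\Phi(v)\le\min\{v,1-v\}$. Put

$$v_0=\tfrac12,\qquad a_j=\Phi(v_j)/4,\qquad v_{j+1}=v_j+a_j,\qquad\Delta_j=f(v_{j+1})-f(v_j).$$

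Then $v_j\uparrow1$. Define $a_j^-$ and $\Delta_j^-$ in the same way, moving from $1/2$ toward $0$.

Let $U,U'$ be successive states of the stationary chain. Then

$$\mathbf P(U<v_j,\ U'>v_{j+1})\ge\Phi(v_j)/2-a_j=a_j,$$

and similarly on the left. Now $\mathscr E(f)=\mathbf E[(f(U')-f(U))^2;\,U<U']$. Because $f$ is monotone, the square here is at least the sum of the squared increments over the cells lying between $U$ and $U'$. Hence

$$\mathscr E(f)\ge\sum_ja_j\Delta_j^2+\sum_ja_j^-(\Delta_j^-)^2.\tag{7}$$

The discrete Hardy inequality [Muckenhoupt (1972), Miclo (1999)] gives

$$\int_{1/2}^1\big(f-f(\tfrac12)\big)^2\le\sum_ja_j(\Delta_0+\dots+\Delta_j)^2\le4B'\sum_ja_j\Delta_j^2,$$

where $B'=\sup_n\big(\sum_{j\ge n}a_j\big)\big(\sum_{j\le n}1/a_j\big)$.

On $[v_j,v_{j+1}]$ we have $\Phi\le5a_j$, so $1/a_j\le25\int_{v_j}^{v_{j+1}}\Phi^{-2}$. Also $\sum_{j\ge n}a_j=1-v_n\le\frac43(1-v_{n+1})$. Thus $B'\le100B/3$. Adding the corresponding bound on $(0,\frac12)$ and using (7) proves the lemma. □

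THEOREM 10. *Let $R$ be an open connected set of area $1$ and of the form (5), with $g$ and $h$ nondecreasing. Then, with $1/\infty=0$,*

$$\frac1{134\,B}\le\gamma\le\frac{16}B.$$

*The Gibbs sampler, with either scan, is geometrically ergodic if and only if $F\ge c\min\{u,1-u\}$ for some $c>0$.*

PROOF. Fix $t>y_0$. Let $f$ vanish below $y_0$, have derivative $u'/F^2$ on $(y_0,t)$, and be constant above $t$. Lemma 8 gives $\mathscr E(f)\le8f(t)$. Since $f$ vanishes on a set of measure $1/2$,

$$\operatorname{Var}_\nu f\ge\tfrac12\int f^2\,d\nu\ge\tfrac12f(t)^2(1-u(t)).$$

Together with the symmetric argument for $t<y_0$, this proves $\gamma\le16/B$.

For the lower bound, suppose $B<\infty$. Since $F\le\min\{u,1-u\}$, we have $B\ge1$, so $\lambda=1-1/(134B)$ is positive. Both families of sections of $R$ are intervals with nondecreasing endpoints. Hence $Q$ preserves the class of bounded nondecreasing functions.

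Let $f$ be such a function with mean zero, and let $\mu_f$ be its spectral measure for $Q$, which is carried by $[0,1]$. Lemma 9, applied to $Q^nf$, says that

$$\int t^{2n}(t-\lambda)\,\mu_f(dt)\le0\qquad\text{for all }n.$$

Letting $n\to\infty$ shows that $\mu_f$ is carried by $[0,\lambda]$. These functions span a dense subspace of the mean-zero functions in $L^2(\nu)$, so $\gamma\ge1-\lambda$.

Finally, $F\ge c\min\{u,1-u\}$ implies $B\le c^{-2}$. Conversely, $\gamma>0$ implies this condition by (3). □

COROLLARY 11. (a) *Let $\varphi$ be continuous and nondecreasing on $[0,1]$, vanishing exactly at $0$. The Gibbs sampler on $\{0<x<1,\ x<y<x+\varphi(x)\}$ is geometrically ergodic if and only if $\liminf_{x\downarrow0}\varphi(x)/x>0$.*

(b) *Let $q$ be any probability density on $\mathbf R^k$. The simple slice sampler, that is, the two-block sampler on $\{0<y<q(x)\}$, has $1/(134B)\le\gamma\le16/B$. Here $B$ is given by (6) with*

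$$u(y)=\int\min\{q(x),y\}\,dx,\qquad F(y)=u(2y)-u(y).$$

PROOF. (a) The criterion of Theorem 10 is unaffected by rescaling, so we use unnormalized areas. Near the top of the region, $F(y)$ equals the area above $y$. Thus only small $y$ matter.

The section at a small height $y$ is $(\xi,y)$, where $\xi+\varphi(\xi)=y$. Its length $u'(y)=\varphi(\xi)$ is nondecreasing in $y$. On this section $x+\varphi(x)-y\ge x-\xi$, and hence $u'^2/4\le F\le u'^2/2$. The criterion is therefore $u\le Cu'^2$ near $0$.

Integrating this inequality gives $u\ge cy^2$, and then $u'\ge c'y$. Conversely, $u'\ge c'y$ gives $u\le yu'\le u'^2/c'$. Finally, a bound $\varphi(\xi)\ge c'(\xi+\varphi(\xi))$ near $0$ is equivalent to the stated condition.

(b) The kernel $Q$ depends only on the volumes of the level sets of $q$, a fact also exploited by Natarovskii, Rudolf and Sprungk (2021). So we may take $g=0$ and $h(x)=q^*(-x)$ on $\mathscr X=(-|\{q>0\}|,0)$, where $q^*$ is the decreasing rearrangement of $q$. The formula for $F$ follows from

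$$(\min\{y,q-y\})_+=\min\{q,2y\}-\min\{q,y\}.\qquad\square$$

After a rescaling of $y$, the triangles and cusps in Propositions 8 and 12 of Roberts and Rosenthal (1998) are the cases $\varphi(x)=cx$ and $\varphi(x)=x^\alpha$ of part (a).

**5. John domains.** We now ask which regions give geometric ergodicity regardless of the coordinates used. Proposition 1 shows that jumps can hide irregularities, so we work with the chord sampler.

A *frame* is a basis of unit vectors $e_1,\dots,e_d$, not necessarily orthogonal. The chord sampler in this frame has kernel $P=d^{-1}\sum_iP_i$. Here $P_i$ averages over chords parallel to $e_i$, and is an orthogonal projection in $L^2(R)$. Two frames have *no common axis* if no vector of one is parallel to a vector of the other.

Write $\delta(z)=\operatorname{dist}(z,\partial R)$, and let $D(w,r)$ be the open Euclidean ball. For $w\in R$, let $N(w,r)$ be the component of $R\cap D(w,r)$ containing $w$. Each of the following conditions asks for a point $z_0\in R$, a constant $b\ge1$ and, for every $z\in R$, a curve $\Gamma_z:[0,1]\to R$ from $z$ to $z_0$.

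- $R$ is a *John domain* if $\operatorname{diam}\Gamma_z[0,t]\le b\,\delta(\Gamma_z(t))$ for all $t$. This is equivalent to the definition using arc length; see Näkki and Väisälä (1991).
- $R$ has the *separation property* if, whenever $s\le t$ and $w=\Gamma_z(t)$, every curve in $R$ from $\Gamma_z(s)$ to $z_0$ meets $N(w,b\,\delta(w))$.

John domains include all Lipschitz regions and the von Koch snowflake, and they have the separation property. That property is much weaker, however. In a region that is Gromov hyperbolic in the quasihyperbolic metric, every curve joining the ends of a quasihyperbolic geodesic passes within inner distance $C\delta(w)$ of each point $w$ of the geodesic [Bonk, Heinonen and Koskela (2001), Balogh and Buckley (2003)]. Such regions therefore have the separation property. They include every simply connected planar region and every bounded quasiconformal image of a ball.

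The sufficiency of the John condition comes from combining two known results. We give the short argument, which is the duality proof of Kook and Vempala [(2026), Proposition 2.2].

PROPOSITION 12. *On a John domain, the chord sampler and the random-scan Gibbs sampler are geometrically ergodic in every frame.*

PROOF. Invertible linear maps preserve John domains, so we may use the standard frame. By Acosta, Durán and Muschietti (2006), each mean-zero $f\in L^2(R)$ equals $\sum_i\partial_i\phi_i$ for some $\phi_i\in H^1_0(R)$ with $\sum_i\|\nabla\phi_i\|^2\le C\|f\|^2$.

We have $P_i\partial_i\phi=0$ for $\phi\in C_c^\infty(R)$, and hence for all $\phi\in H_0^1(R)$. Therefore

$$\|f\|^2=\sum_i\langle f-P_if,\partial_i\phi_i\rangle\le\sqrt C\,\|f\|\Big(\sum_i\|f-P_if\|^2\Big)^{1/2}.$$

So the gap is at least $1/(Cd)$. Averaging over whole lines instead of chords can only increase $\|f-P_if\|$, which gives the result for the Gibbs sampler. □

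For the converse, we bound the volume that can lie behind a narrow neck. This general strategy is that of Buckley and Koskela (1995) for the Sobolev–Poincaré inequality; see also Jiang, Kauranen and Koskela (2014) for the divergence equation. The new difficulty is that the sampler can pass through a neck from far away in a single step. We shall show that it cannot do so efficiently in two different frames.

Suppose $w\in R$, $r>0$ and

$$|w-z_0|\ge r+\delta(z_0)/2.\tag{8}$$

Let $\overline N$ be the closure of $N(w,r)$ in $R$, and let $G$ be the component of $R\setminus\overline N$ containing $z_0$. The *pocket* $V=V(w,r)$ is the union of the other components. We shall use three facts.

1. A connected subset of $R\setminus\overline N$ that meets $V$ lies in $V$.
2. By (8), $G$ contains $D(z_0,\delta(z_0)/2)$.
3. The open set $W=N(w,2r)\cup G$ is connected and contains $\overline N$. Indeed, $\overline N\subseteq N(w,2r)$, and $G$ has a boundary point in $\overline N$ because $R$ is connected.

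LEMMA 13. *Suppose that $R$ has the separation property, and that the chord sampler is geometrically ergodic in two frames with no common axis. Then there is $L$ such that $|V(w,r)|\le(Lr)^d$ whenever (8) holds.*

PROOF. Let $P$ and $P'$ be the kernels in the frames $(e_i)$ and $(e_i')$. If $f$ vanishes off $V$, then $\operatorname{Var}_\pi f\ge\pi(V^c)\int f^2d\pi$. By fact 2 and the two spectral gaps, there is $\eta\in(0,1)$, independent of $w$ and $r$, such that all such $f$ satisfy

$$\langle f,Pf\rangle\le(1-\eta)\|f\|^2,\qquad\langle f,P'f\rangle\le(1-\eta)\|f\|^2.\tag{9}$$

Let $\theta>0$ be the least angle between an axis of one frame and an axis of the other. Let $\omega$ be the volume of the unit ball, and put $c=b\,\omega^{-1/d}$. Choose in turn an integer $n$ and numbers $\Lambda\ge1$ and $L\ge1$ with

$$(1-\eta)^n<\frac\eta2,\qquad\Lambda>\frac{2nc}{\sin(\theta/2)},\qquad8\Lambda\Big(\frac2L\Big)^{d-1}\le\frac\eta2.$$

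Put $a=|V|^{1/d}$, and suppose for a contradiction that $a>Lr$.

We first find a distant point with two routes out of $V$. Apply the second inequality of (9) to $\mathbf 1_V$. For some $i$, the set $T=\{z\in V:P_i'\mathbf 1_V(z)<1\}$ has volume at least $\eta a^d$. The $e_i'$-chord through any point of $T$ meets $\overline N$, so $T$ lies within distance $r$ of the line $w+\mathbf Re_i'$. Hence

$$|T\cap D(w,4\Lambda a)|\le8\Lambda a(2r)^{d-1}\le\eta a^d/2.$$

By the first inequality of (9), the positive semidefinite operator $\mathbf 1_VP\mathbf 1_V$ has norm at most $1-\eta$. So the points of $V$ from which the $P$-chain almost surely stays in $V$ for $n$ steps have volume at most $(1-\eta)^na^d<\eta a^d/2$.

Consequently there is $z\in T$, with $|z-w|\ge4\Lambda a$, from which the $P$-chain can leave $V$ within $n$ steps. This point is joined to $\overline N$ inside $R$ in two ways:

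- by a segment $\Sigma'$ parallel to $e_i'$;
- by a polygonal path $\Sigma$ with at most $n$ sides, each parallel to some $e_j$.

By fact 3, both can be continued to $z_0$ inside $W$.

We next show that the two routes must stay close together for a long distance. The curve $\Gamma_z$ has to meet $\overline N$, so it reaches distance $\Lambda a$ from $z$. Let $\Gamma$ be its initial arc up to the first such time. By fact 1, $\Gamma\subseteq V$.

Let $v\in\Gamma$. Then $|v-w|\ge3\Lambda a$, so $D(v,\Lambda a)$ misses $D(w,2r)$. It follows that $N(v,\Lambda a)$ lies in $V$ and misses $W$. Comparing volumes gives

$$\min\{\delta(v),\Lambda a\}\le\omega^{-1/d}a.$$

Since $\Lambda>c\ge\omega^{-1/d}$, we conclude that $b\,\delta(v)\le ca<\Lambda a$.

By the separation property, both continued routes meet $N(v,b\,\delta(v))$. This set misses $W$, so it meets both $\Sigma$ and $\Sigma'$. Thus every point of $\Gamma$ is within $ca$ of the line of $\Sigma'$, and also within $ca$ of one of the at most $n$ lines of $\Sigma$.

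The points within $ca$ of each of two lines making an angle at least $\theta$ form a set of diameter at most $2ca/\sin(\theta/2)$. Indeed, the difference of two such points makes an angle at least $\theta/2$ with one of the lines, and its component perpendicular to that line is at most $2ca$. The connected set $\Gamma$ is covered by $n$ such sets, so

$$\Lambda a\le\operatorname{diam}\Gamma\le\frac{2nca}{\sin(\theta/2)}.$$

This contradicts the choice of $\Lambda$. □

THEOREM 14. *Let $R\subseteq\mathbf R^d$ be a region with the separation property, for example a simply connected planar region. The following are equivalent.*

(i) *The chord sampler is geometrically ergodic in two frames with no common axis.*

(ii) *The chord sampler is geometrically ergodic in every frame.*

(iii) *$R$ is a John domain.*

PROOF. Proposition 12 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). Fix $z\in R$, write $\delta_t=\delta(\Gamma_z(t))$, and let

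$$U_t=\bigcup_{s\le t}D(\Gamma_z(s),\delta_s/3).$$

All constants below are independent of $z$ and $t$. We claim that

$$|U_t|\le C\delta_t^d.\tag{10}$$

Put $w=\Gamma_z(t)$ and $r=b\,\delta_t$. If (8) fails, then $\delta_t\ge\delta(z_0)/(2+2b)$, and (10) follows from $|U_t|\le|R|$.

Suppose that (8) holds, and let $v=\Gamma_z(s)$ with $s\le t$. The separation property shows that $v\notin G$. Also $\delta(v)\le|v-w|+r$. If $|v-w|\le2r$, then $D(v,\delta(v)/3)\subseteq D(w,3r)$. If $|v-w|>2r$, then $v\in V$ and $\delta(v)/3\le|v-w|/2$, so this ball misses $\overline N$ and lies in $V$. Thus $U_t\subseteq D(w,3r)\cup V$, and Lemma 13 gives (10).

One consequence of (10) is that $\delta_s\le C_1\delta_t$ for $s\le t$. Now for $j\in\mathbf Z$, let

$$E_j=\{s\le t:2^j\le\delta_s\le2^{j+1}\}.$$

If $E_j$ is nonempty, let $t_j$ be its largest element. Points of $\Gamma_z(E_j)$ at mutual distances at least $2^j$ are the centers of disjoint balls of radius $2^j/3$ inside $U_{t_j}$. By (10) at time $t_j$, there are at most $C_2$ such points. Hence $\Gamma_z(E_j)$ is covered by $C_2$ balls of radius $2^j$.

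Only those $j$ with $2^j\le C_1\delta_t$ occur. So the connected set $\Gamma_z[0,t]$ is covered by balls whose diameters sum to at most $4C_1C_2\delta_t$. Its own diameter obeys the same bound, which proves (iii). □

REMARKS.

1. One frame is not enough, nor are two frames with a common axis. The simply connected region $\{|x|<1,\ 0<y<2-\sqrt{|x|}\}$ has an outward cusp, so it is not a John domain. Yet its chord sampler has a gap in every frame containing the vertical direction. Indeed, its Dirichlet form controls the variance on the rectangle $(-1,1)\times(0,1)$ by Proposition 12, and every vertical chord has at least half its length in that rectangle.

2. The separation property cannot be omitted. Delete from the unit disc a countable set that accumulates only at the circle, and is so dense that $\delta(z)\le(1-|z|)^2$. What remains is not a John domain. But in each frame, its chord sampler agrees almost everywhere with that of the disc.
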